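# Generalization Bounds using Data-Dependent Fractal Dimensions and Hitting Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case generalization error over a random hypothesis set can be bounded by a data-dependent fractal dimension together with the mutual information between the set and the training data. That information term charges for everything the set reveals, and it is infinite for simple diffusion models of training. We show that it can be replaced by a *hitting information*, which depends only on the probability that the set meets a given region. The hitting information never exceeds the total mutual information, so the data-dependent dimension bounds of Dupuis et al. (2023, 2024) follow up to absolute constants. Our bound is non-asymptotic, needs no Lipschitz or stability assumption, and has the optimal rate. It holds for every Rényi order in $(1,2]$, while its Kullback–Leibler analogue is false. For reversible Markov dynamics, we bound the hitting information independently of the time horizon and of the number of parameters. This covers diffusions whose mutual information is infinite and which admit no PAC-Bayesian prior.

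## 1. Introduction

A learning algorithm observes a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and looks for a parameter $w\in\mathbb R^D$ of small population risk. It has access only to the empirical risk. These two risks are
$$\mathcal R(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)],\qquad \hat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
During training the algorithm explores a data-dependent set $\mathcal W$, such as an optimization trajectory. We study the two-sided worst-case generalization error
$$\mathcal G:=\sup_{w\in\mathcal W}\big|\mathcal R(w)-\hat{\mathcal R}_S(w)\big|.$$

For Lipschitz losses, Şimşekli et al. (2020) and Hodgkinson et al. (2022) related this error to the Euclidean fractal geometry of $\mathcal W$. Dupuis, Deligiannidis and Şimşekli (2023) removed the Lipschitz assumption by using the pseudo-metric
$$\rho_S(w,w'):=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|.$$
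For losses bounded by $B$, their main result (Theorem 3.5) informally says that, with high probability and for $\delta$ below an unspecified threshold depending on $n$,
$$\sup_{w\in\mathcal W}\big(\mathcal R(w)-\hat{\mathcal R}_S(w)\big)\lesssim\delta+B\sqrt{\frac{\overline{\dim}_B^{\rho_S}(\mathcal W)\log(1/\delta)+I+\log(n/\eta)}{n}}.\tag{1}$$
Here $\overline{\dim}_B^{\rho_S}$ is the upper box-counting dimension, $\eta$ is a confidence parameter, and $I$ measures the dependence between $S$ and certain coverings. Their Theorem 3.8 replaces $I$ by the total mutual information $I_\infty(S,\mathcal W)$, at the price of a stability assumption and a slower rate.

The strongest successor we know of is due to Dupuis, Viallard, Deligiannidis and Şimşekli (2024). Their PAC-Bayesian theory of random sets removes the stability assumption and restores the rate. It allows $I$ to be the log-density of the law of $\mathcal W$ with respect to a prior on sets. Under a uniformity assumption it gives the dimension term $\overline{\dim}_B^{\rho_S}(\mathcal W)\log n$. The bounds of Andreeva et al. (2024) and Tuci et al. (2026) build on this theory; see Leroux et al. (2026) for a survey. Tuci et al. (2025) avoid information terms by assuming stability and Lipschitz continuity, and their results are not comparable with ours.

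These information terms treat $\mathcal W$ as one observation, to be inspected in full. A diffusion path inspected in full reveals the shape of its noise covariance exactly. If that covariance depends on the data, as it does in diffusion models of stochastic gradient descent, the information can be infinite.

The event $\{\mathcal G>t\}$ asks much less: it asks whether $\mathcal W$ *meets* a region of bad parameters. It is therefore natural to seek a bound that depends on the data only through hitting probabilities.

### 1.1 Contributions

- We define the hitting information $H$ and prove (Theorem 3.3) that, with probability at least $1-\eta$,
$$\mathcal G\le CB\sqrt{\frac{\bar d_n+H+\log(e/\eta)}{n}}.\tag{2}$$
Here $\bar d_n$ is a box-counting dimension for $\rho_S$, read on scales at least $B/n$.
- We show that $H\le I_\infty(S,\mathcal W)$ (Proposition 3.4). We also give a form of (2) with the dimension of the realized set, which contains the dimension bounds of Dupuis et al. (2023, 2024) up to constants (Corollary 3.5).
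- We show that the rate is optimal, and that two natural simplifications of $H$ make (2) false (Proposition 3.2 and Theorem 3.6).
- We bound $H$ for reversible Markov dynamics, uniformly in the horizon and in $D$ (Theorem 4.1). We exhibit diffusions for which (2) is $O(n^{-1/2})$ although the mutual information is infinite (Proposition 4.3).

The main advance is the information term. Bound (2) also drops the factor $\log n$, but that alone could be obtained by chaining the Rademacher bound of Dupuis et al. (2024). Our numerical constants are larger than theirs. Proofs are in Appendix B.

## 2. Technical Background

### 2.1 Learning framework

We use the framework of Dupuis et al. (2023). The data space $\mathcal Z$ is Polish. An algorithm is a measurable map $(S,U)\mapsto\mathcal W=\mathcal W_{S,U}$ into the closed subsets of $\mathbb R^D$, equipped with the Effros $\sigma$-algebra. The algorithmic randomness $U\sim\mu_u$ is independent of the data. We write $Q_s$ for the law of $\mathcal W_{s,U}$.

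The empty set is an allowed output, and suprema over it equal $0$. For an event $E$ determined by $(S,U)$, the *truncated* set $\mathcal W^E$ equals $\mathcal W$ on $E$ and is empty otherwise.

Throughout, $n\ge16$, $[k]:=\{1,\dots,k\}$, $\log_+:=\max(\log,0)$ and $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. The letter $C$ denotes absolute constants.

### 2.2 Information theoretic quantities

The total mutual information is
$$I_\infty(S,\mathcal W):=\log\sup_A\frac{\mathbb P_{S,\mathcal W}(A)}{\mathbb P_S\otimes\mathbb P_{\mathcal W}(A)}.$$
We work instead with the hitting functional of random set theory (Molchanov, 2017):
$$\mathsf T_s(O):=\mu_u(\mathcal W_{s,U}\cap O\ne\emptyset),\qquad O\subset\mathbb R^D\text{ open}.$$
Extend $S$ to an i.i.d. supersample $Z=(z_1,\dots,z_{n+m})$. For a permutation $\tau$ of $[n+m]$, let $S_\tau:=(z_{\tau(1)},\dots,z_{\tau(n)})$. Averaging over a uniform $\tau$, set
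$$\bar{\mathsf T}_Z(O):=\mathbb E_\tau[\mathsf T_{S_\tau}(O)].$$

**Definition 2.1.** For $1<\alpha\le2$, the *hitting information* of order $\alpha$ is
$$H_{\alpha,m}(\mathcal W):=\frac1{\alpha-1}\log_+\mathbb E\left[\sup_{O\text{ open}}\frac{\mathsf T_S(O)^\alpha}{\bar{\mathsf T}_Z(O)^{\alpha-1}}\right],$$
with $0/0=0$. We abbreviate $H(\mathcal W):=H_{2,\lfloor n/16\rfloor}(\mathcal W)$.

The supremum is measurable. Indeed, hitting functionals are continuous along increasing unions, so it suffices to consider finite unions of rational balls.

Thus $H$ is small when exchanging a small fraction of the training points does not make any region much harder to reach. Conditioning on a supersample is the idea of Steinke and Zakynthinou (2020), and Lu et al. (2026) study its leave-$m$-out form. Comparing random sets through hitting probabilities goes back to intersection-equivalence (Peres, 1996).

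### 2.3 Box-counting dimensions at finite scales

Let $N_\delta\subset\mathcal W$ be a minimal set of centers of closed $\rho_S$-balls of radius $\delta$ covering $\mathcal W$. The upper box-counting dimension is $\limsup_{\delta\to0}\log|N_\delta|/\log(1/\delta)$. We use two finite-scale versions:
$$d_n(S,U):=\sup_{1/n\le u\le1}\frac{\log_+|N_{Bu}|}{\log(e/u)},\qquad\bar d_n:=\sup_{1/n\le u\le1}\frac{\log_+\mathbb E|N_{Bu}|}{\log(e/u)}.$$
The first is observable from the training run. The second is its annealed form. Both involve only losses at the training points.

## 3. Main Results

### 3.1 Main assumptions

We keep the two standing assumptions of Dupuis et al. (2023).

**Assumption 3.1.** The loss $\ell:\mathbb R^D\times\mathcal Z\to[0,B]$ is continuous. The coverings $N_\delta$ can be chosen measurably in $(S,U)$.

### 3.2 Warm-up: why direct decoupling fails

Earlier proofs replace $\mathcal W$ by an independent copy and then treat it as a fixed set. This suggests measuring dependence by the ratio $\mathsf T_s(O)/\mathbb E[\mathsf T_S(O)]$. That ratio does not control generalization.

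**Proposition 3.2.** For every $n$ there is a problem with $B=1$ and $\bar d_n=0$ such that $\mathsf T_s(O)\le4\,\mathbb E[\mathsf T_S(O)]$ for all $s$ and $O$, yet $\mathbb P(\mathcal G\ge1/2)\ge1/2$.

The obstruction is that a bound on hitting probabilities does not carry covering numbers along with it. The independent copy is small on its own training sample, but it may be arbitrarily complex on $S$.

### 3.3 Random hypothesis spaces

The following is our main result.

**Theorem 3.3.** Let $1<\alpha\le2$, $r:=2\alpha/(\alpha-1)$ and $1\le m\le n/(4r)$. Under Assumption 3.1, for every $p\ge\max\{2,H_{\alpha,m}(\mathcal W)\}$,
$$\|\mathcal G\|_p\le80B\sqrt{\frac{\bar d_n\log(en/m)+rp}{m}}.$$
In particular, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\mathcal G\le CB\sqrt{\frac{\bar d_n+H(\mathcal W)+\log(e/\eta)}{n}}.$$

The proof uses repeated reshuffling to get around Proposition 3.2. One reshuffle turns the generalization error into a Rademacher sum over supersample points. Most of these points lie in the new training set, where the dimension controls the sum. For the remaining points we reshuffle again.

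Each round multiplies the order of the moment to be controlled by $r$, and divides the number of remaining points by at least $4r$. The costs of the rounds therefore form a geometric series.

### 3.4 Hitting information and mutual information

**Proposition 3.4.** Let $E$ be an event determined by $(S,U)$. Suppose that a probability measure $\pi$ on closed sets and a number $I\ge0$ satisfy
$$\mu_u\big(\mathcal W_{s,U}\in\cdot\,,\ (s,U)\in E\big)\le e^I\pi(\cdot)\quad\text{for almost every }s.$$
Then $H_{\alpha,m}(\mathcal W^E)\le I$ for all $\alpha\in(1,2]$ and all $m$. In particular, $H_{\alpha,m}(\mathcal W^E)\le I_\infty(S,\mathcal W)$ for every such event $E$.

Since $E$ may depend on the data, we can truncate according to the realized dimension. For integers $k\ge1$, set
$$H^{(k)}:=H\big(\mathcal W^{\{d_n\le k\}}\big)\le I_\infty(S,\mathcal W).$$

**Corollary 3.5.** With probability at least $1-\eta$, for $k=\lfloor d_n(S,U)\rfloor+1$,
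$$\mathcal G\le CB\sqrt{\frac{d_n(S,U)+H^{(k)}+\log(e/\eta)}{n}}.$$
If $Q_S\ll\pi$ almost surely for a fixed prior $\pi$, the same statement holds with $\log_+\frac{dQ_S}{d\pi}(\mathcal W)$ in place of $H^{(k)}$.

To compare with earlier work, normalize $B=1$ and write $d:=\overline{\dim}_B^{\rho_S}(\mathcal W)$. Dupuis et al. (2023, 2024) work on an event where $\log|N_\delta|\le(d+\epsilon)\log(1/\delta)$ for all $\delta$ up to some $\delta_0\le1$. On that event, monotonicity of covering numbers gives
$$d_n(S,U)\le(d+\epsilon)\log(e/\delta)\qquad\text{for every }\delta\le\delta_0.$$
Up to constants, this has three consequences.

- Theorem 3.8 of Dupuis et al. (2023) holds with $H^{(k)}$ in place of $I_\infty(S,\mathcal W)$, at rate $n^{-1/2}$ and without geometric stability.
- The data-dependent dimension bound of Dupuis et al. (2024) follows. Their uniformity assumption makes $\delta_0$ independent of $n$, so their factor $\log n$ becomes a constant.
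- For each fixed $\delta$, Theorem 3.5 of Dupuis et al. (2023) holds with the total mutual informations of its coverings replaced by their truncated hitting informations. To see this, apply Corollary 3.5 at level $\eta/\sqrt n$ to each of the $\lfloor\sqrt n\rfloor$ finite coverings in their level-set decomposition.

### 3.5 Lower bounds

The Kullback–Leibler analogue of Definition 2.1 is
$$H_{1,m}(\mathcal W):=\mathbb E\Big[\sup_O\mathsf T_S(O)\log\frac{\mathsf T_S(O)}{\bar{\mathsf T}_Z(O)}\Big].$$

**Theorem 3.6.** Let $B=1$.

1. For every integer $1\le k\le n$ there are two problems with $\mathbb E\mathcal G\ge\frac14\sqrt{k/n}$. In the first, $\bar d_n\le k$ and $H=0$. In the second, $\bar d_n=0$ and $H\le k$.
2. For every $1\le m\le n$ there is a problem with $\bar d_n=0$, $H_{1,m}\le1+\log(4n)$ and $\mathbb E\mathcal G\ge m/(16n)$.

Part 1 shows that (2) has the optimal dependence on both complexity terms. Part 2, with $m$ proportional to $n$, shows that Theorem 3.3 has no counterpart for $H_{1,m}$. This contrasts with ordinary mutual information, for which order $1$ suffices to bound the expected error.

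## 4. Evaluating the Hitting Information

### 4.1 Reversible Markov dynamics

Hitting probabilities of reversible processes obey a variational principle. This gives a direct way to bound $H$.

**Theorem 4.1.** For each dataset $s$, let $\nu_s$ be a probability measure of full support on $\mathbb R^D$. Let $\mathcal E_s$ be a regular, symmetric, conservative Dirichlet form on $L^2(\nu_s)$ with core $C_c^\infty(\mathbb R^D)$. Suppose that, for all $s,s'$ and all $u$ in the core,
$$\nu_s\le e^a\nu_{s'},\qquad\mathcal E_s(u,u)\le e^a\mathcal E_{s'}(u,u).$$
Let $X$ be the Markov process of $\mathcal E_S$ started from $\nu_S$, and let $\mathcal W$ be the closure of $\{X_t:0\le t\le T\}$. Then, for all $T>0$, $\alpha\in(1,2]$ and $m$,
$$H_{\alpha,m}(\mathcal W)\le a+3/2.$$

The theorem allows jumps and assumes nothing about mixing.

**Example 4.2 (Langevin dynamics with data-dependent noise).** Let $V_s:\mathbb R^D\to[0,\beta]$ be smooth, for instance a scaled surrogate empirical risk, and let $\nu_s\propto\exp(-|w|^2/2-V_s(w))$. Let $M_s(w)$ be a smooth symmetric matrix field with $\mathrm{Id}\preceq M_s\preceq\kappa\,\mathrm{Id}$. The diffusion
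$$dX_t=\big(M_S\nabla\log\nu_S+\operatorname{div}M_S\big)(X_t)\,dt+\sqrt{2M_S(X_t)}\,d\mathrm B_t,\qquad X_0\sim\nu_S,$$
has the form $\mathcal E_S(u,u)=\int\nabla u^\top M_S\nabla u\,d\nu_S$. This form is conservative, because smooth cutoffs increasing to $1$ have vanishing energy.

Theorem 4.1 applies with $a=2\beta+\log\kappa$. Hence, with probability at least $1-\eta$,
$$\sup_{t\le T}\big|\mathcal R(X_t)-\hat{\mathcal R}_S(X_t)\big|\le CB\sqrt{\frac{\bar d_n+\beta+\log\kappa+\log(e/\eta)}{n}}.\tag{3}$$

For isotropic Langevin dynamics, Dupuis et al. (2024) bound their information term by a time integral of squared gradients, which can grow linearly in $T$. Harel et al. (2025) obtain a horizon-free term, but for the parameter at one fixed time. Bound (3) covers the whole trajectory, and $T$ and $D$ enter only through the dimension.

### 4.2 An infinite separation

**Proposition 4.3.** In Example 4.2, let $D\ge4$, $|\nabla V_s|\le G$ and $M_s=\operatorname{diag}(\lambda(s),1,\dots,1)$, where $\lambda(S)\in[1,2]$ has an atomless law.

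1. For every prior $\pi$ on closed sets, almost surely $Q_S\not\ll\pi$. Both the Shannon mutual information of $(S,\mathcal W)$ and $I_\infty(S,\mathcal W)$ are infinite, whereas $H(\mathcal W)\le2\beta+3$.
2. If $\ell$ is Hölder continuous in $w$, uniformly in $z$, then $\bar d_n$ is bounded independently of $n$. Hence (3) is $O(n^{-1/2})$ when the other parameters are fixed.

## 5. Conclusion

A data-dependent fractal dimension controls generalization as soon as the hitting probabilities of the hypothesis set are insensitive to reshuffling the data. The set as a whole may reveal infinitely much information.

Two questions remain open. First, with the empirical Rademacher complexity in place of the dimension, our argument loses a logarithm (Remark B.4). The Rademacher bound of Dupuis et al. (2024), which has a larger information term, does not, and we do not know whether the loss is necessary. Second, Theorem 4.1 requires reversibility, so it does not apply to stochastic gradient descent itself.

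## Appendix A. Additional Technical Background

### A.1 Subgaussian maxima

Call $X$ *$v$-subgaussian* if $\mathbb P(|X|>t)\le2e^{-t^2/(2v)}$ for all $t>0$. We use two facts from Hoeffding (1963).

- For independent uniform signs $\sigma_i$, the sum $\sum_i\sigma_ia_i$ is $(\sum_ia_i^2)$-subgaussian.
- A centered hypergeometric variable with $k$ draws is $(k/4)$-subgaussian.

**Lemma A.1.** Suppose that, conditionally on some $\sigma$-algebra, $M$ is fixed and $X_1,\dots,X_M$ are $v$-subgaussian. If $\mathbb EM\le e^L$ with $L\ge0$, then for $p\ge2$,
$$\Big\|\max_{j\le M}|X_j|\Big\|_p\le\sqrt{2v(L+p)}.$$

*Proof.* A conditional union bound gives $\mathbb P\big(\max_jX_j^2>2v(L+\log2+x)\big)\le e^{-x}$ for $x\ge0$. A standard exponential variable has $L^{p/2}$ norm at most $p/2$. Therefore $\|\max_jX_j^2\|_{p/2}\le2v(L+\log2+p/2)\le2v(L+p)$. ∎

### A.2 Capacity

Let $(\mathcal E,\mathcal F)$ be a regular symmetric Dirichlet form on $L^2(\nu)$, with right-continuous Markov process $X$. Put $\mathcal E_1(u,v):=\mathcal E(u,v)+\int uv\,d\nu$. For open $O$, define
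$$\operatorname{Cap}(O):=\inf\{\mathcal E_1(u,u):u\in\mathcal F,\ u\ge1\text{ a.e. on }O\},\qquad\zeta_O:=\inf\{t>0:X_t\in O\}.$$
If the capacity is finite, the minimizer is $e_O(x)=\mathbb E_x[e^{-\zeta_O}]$. Moreover, $\mathcal E_1(e_O,v)=\operatorname{Cap}(O)$ for every $v\in\mathcal F$ equal to $1$ a.e. on $O$ (Fukushima et al., 2011, Lemmas 2.1.1 and 4.2.1).

If $\nu$ is a probability measure and the form is conservative, then $1\in\mathcal F$ and $\mathcal E(\cdot,1)=0$. Taking $v=1$ gives
$$\operatorname{Cap}(O)=\mathbb E_\nu[e^{-\zeta_O}].\tag{4}$$

## Appendix B. Postponed Proofs

### B.1 Proof of Proposition 3.2

Let $\mu_z$ be uniform on $[D]$, with $D=2n^2$. Let $\ell(w,z)$ be the coordinate $w_z$ clipped to $[0,1]$. Let $V$ be the set of vectors in $\{0,1\}^D$ with at most $n$ zeros.

The algorithm tosses a fair coin. On heads, it outputs the single vector of $V$ that vanishes exactly at the training points. On tails, it outputs all vectors of $V$ that equal $1$ at every training point. Both outputs have $\rho_S$-diameter zero, so $\bar d_n=0$. On heads, $\mathcal G\ge1-n/D\ge1/2$.

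If $O$ misses $V$, all its hitting probabilities vanish. If $O$ contains some $w\in V$, then
$$\mathbb E[\mathsf T_S(O)]\ge\mathbb P(w\in\mathcal W)\ge\tfrac12(1-n/D)^n\ge\tfrac14\ge\tfrac14\mathsf T_s(O).\qquad∎$$

### B.2 Proof of Theorem 3.3

In this subsection $H$ stands for $H_{\alpha,m}(\mathcal W)$. Put $n':=n+m$ and $q:=m/n'\le1/(4r)$, and note that $r\ge4$.

Let $f_i(w):=\ell(w,z_i)/B-1/2$, so that $|f_i|\le1/2$. For $\theta\in\mathbb R^{n'}$, define the random seminorm
$$h(\theta):=\sup_{w\in\mathcal W_{S,U}}\Big|\sum_{i=1}^{n'}\theta_if_i(w)\Big|.$$
Signs $\sigma$, random index sets and permutations are always independent of $(Z,U)$. The vector $\sigma1_A$ has entries $\sigma_i1_{i\in A}$. Finally, set
$$c_p:=(2e^{H/r})^{1/p},\qquad\psi(k,p):=\sqrt{k\big(\bar d_n\log(en/k)+p\big)}.$$
The function $\psi$ is increasing in $k\in(0,n]$.

The first lemma is a Hölder change of measure, as in Esposito et al. (2021), applied only to hitting events.

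**Lemma B.1 (Reshuffling).** Let $\theta$ be a random vector with finitely many values, independent of $(Z,U)$. Let $\tau$ be an independent uniform permutation of $[n']$. For $p\ge2$,
$$\|h(\theta)\|_p\le c_p\|h(\theta\circ\tau)\|_{rp}.$$

*Proof.* Fix $t>0$. The set $O:=\{w:|\sum_i\theta_if_i(w)|>t\}$ is open and is determined by $(Z,\theta)$. Hölder's inequality and Definition 2.1 give
$$\mathbb P(h(\theta)>t)=\mathbb E[\mathsf T_S(O)]\le\Big(\mathbb E\frac{\mathsf T_S(O)^\alpha}{\bar{\mathsf T}_Z(O)^{\alpha-1}}\Big)^{1/\alpha}\big(\mathbb E\bar{\mathsf T}_Z(O)\big)^{1-1/\alpha}\le\big(e^H\,\mathbb E\bar{\mathsf T}_Z(O)\big)^{2/r}.$$

The sequence $(z_{\tau(j)})_j$ is i.i.d. and independent of $(\theta,\tau,U)$. Also $\sum_i\theta_if_i=\sum_j\theta_{\tau(j)}f_{\tau(j)}$. Hence
$$\mathbb E\bar{\mathsf T}_Z(O)=\mathbb P(\mathcal W_{S_\tau,U}\cap O\ne\emptyset)=\mathbb P(h(\theta\circ\tau)>t).$$

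By Markov's inequality, $\mathbb P(h(\theta)>t)\le(b/t)^{2p}$, where $b:=e^{H/(rp)}\|h(\theta\circ\tau)\|_{rp}$. Therefore
$$\mathbb Eh(\theta)^p\le b^p+\int_b^\infty pt^{p-1}(b/t)^{2p}\,dt=2b^p.\qquad∎$$

The second lemma is the chaining argument of Dudley (1967), adapted to $\rho_S$ and to a subset of the training indices.

**Lemma B.2 (Training points).** Let $1\le k\le n$, $p\ge2$, and $K\subset[n]$ with $|K|\le k$. Then $\|h(\sigma1_K)\|_p\le8\psi(k,p)$.

*Proof.* Write $\psi=\psi(k,p)$ and $u_j:=4^{-j}k/n$. Let $J\ge0$ satisfy $1\le nu_J<4$. For $0\le j\le J$, the definition of $\bar d_n$ gives
$$\log_+\mathbb E|N_{Bu_j}|\le\bar d_n\log(en/k)\,(1+j\log4).$$

Condition on $(S,U)$. For $1\le j\le J$, give each point of $N_{Bu_j}$ a parent in $N_{Bu_{j-1}}$ at distance at most $Bu_{j-1}$. Each $w\in\mathcal W$ is within $Bu_J$ of some $w_J\in N_{Bu_J}$, whose ancestors we call $w_{J-1},\dots,w_0$. We decompose $\sum_{i\in K}\sigma_if_i(w)$ along this chain.

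*Roots.* We have $\sum_{i\in K}f_i(w_0)^2\le k/4$. By Lemma A.1, the maximum over roots has $L^p$ norm at most $\psi/\sqrt2$.

*Links.* The increments $\Delta_i:=f_i(w_j)-f_i(w_{j-1})$ satisfy $|\Delta_i|\le1$. Hence
$$\sum_{i\in K}\Delta_i^2\le\sum_{i\le n}|\Delta_i|\le nu_{j-1}=4^{1-j}k.$$
There are $|N_{Bu_j}|$ links at level $j$. By Lemma A.1, their maximum has $L^p$ norm at most $\sqrt2\,2^{1-j}\sqrt{1+j\log4}\;\psi$.

*Remainder.* We have $\sum_{i\in K}|f_i(w)-f_i(w_J)|\le\min(4,k)\le2\sqrt k\le\sqrt2\,\psi$.

By concavity, $\sum_{j\ge1}2^{-j}\sqrt{1+j\log4}\le\sqrt{1+2\log4}<2$. The total is thus at most $\sqrt2\,(\tfrac12+4+1)\psi\le8\psi$. ∎

Define $\Phi(k,p):=\|h(\sigma1_A)\|_p$, where $A$ is a uniform $k$-subset of $[n']$, independent of $\sigma$. In particular, $\Phi(0,p)=0$.

**Lemma B.3 (Recursion).** For $1\le k\le m$ and $p\ge2$,
$$\Phi(k,p)\le9\psi(k,p)+c_p\,\Phi(\lfloor qk\rfloor,rp).$$

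*Proof.* Split $A$ into $A_0:=A\cap[n]$ and $A_1:=A\setminus[n]$. The size $|A_1|$ is hypergeometric with mean $qk$. By a fixed rule, add indices to $A_1$ or remove indices from it to get a set $A_2$ of size exactly $\lfloor qk\rfloor$. Since $|f_i|\le1/2$,
$$h(\sigma1_A)\le h(\sigma1_{A_0})+\tfrac12\Big(1+\big||A_1|-qk\big|\Big)+h(\sigma1_{A_2}).$$

The first term has $L^p$ norm at most $8\psi(k,p)$, by Lemma B.2 applied conditionally on $A$. The second has norm at most $\frac12(1+\sqrt{kp/2})\le\psi(k,p)$, by Lemma A.1.

For the third term, apply Lemma B.1. The vector $(\sigma1_{A_2})\circ\tau$ consists of independent signs on a uniform $\lfloor qk\rfloor$-subset of $[n']$. So this term has norm at most $c_p\Phi(\lfloor qk\rfloor,rp)$. ∎

*Proof of Theorem 3.3.*

**Step 1: reduction to $\Phi$.** Let $K$ be a uniform $m$-subset of $[n]$, and put $\theta:=1_{[n']\setminus[n]}-1_K$. For every $w$,
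$$\mathcal R(w)-\hat{\mathcal R}_S(w)=\frac Bm\,\mathbb E\Big[\sum_i\theta_if_i(w)\,\Big|\,S,U\Big].$$
Jensen's inequality gives $\|\mathcal G\|_p\le(B/m)\|h(\theta)\|_p$.

The vector $\theta\circ\tau$ is uniform among vectors with $m$ entries $+1$, $m$ entries $-1$, and zeros elsewhere. With $e_i$ the standard basis vectors, it therefore has the law of
$$\sum_{i=1}^m\sigma_ie_{\tau(i)}-\sum_{i=1}^m\sigma_ie_{\tau(m+i)}.$$
Each of these two sums consists of independent signs on a uniform $m$-subset. Lemma B.1 and the triangle inequality yield
$$\|\mathcal G\|_p\le\frac{2B}m\,c_p\,\Phi(m,rp).$$

**Step 2: iteration.** Let $k_0:=m$ and $k_{j+1}:=\lfloor qk_j\rfloor$. Then $k_j\le(4r)^{-j}m$, so the sequence reaches $0$. Iterating Lemma B.3, and using that all the constants $c_{r^jp}$ are at least $1$, we get
$$\|\mathcal G\|_p\le\frac{2B}m\Big(\prod_{j\ge0}c_{r^jp}\Big)\sum_{j:\,k_j\ge1}9\,\psi(k_j,r^{j+1}p).\tag{5}$$

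**Step 3: summation.** Since $p\ge\max(2,H)$ and $r\ge4$,
$$\prod_{j\ge0}c_{r^jp}=\exp\Big(\frac r{r-1}\cdot\frac{\log2+H/r}p\Big)\le\exp\Big(\frac43\Big(\frac{\log2}2+\frac14\Big)\Big)<2.22.$$
For $r\ge4$ we have $\log(4r)\le r-1$, and hence $1+j\log(4r)\le r^j$. By monotonicity of $\psi$,
$$\psi(k_j,r^{j+1}p)^2\le\frac m{(4r)^j}\Big(\bar d_n\log(en/m)\big(1+j\log(4r)\big)+r^{j+1}p\Big)\le4^{-j}\psi(m,rp)^2.$$
Substituting in (5) gives
$$\|\mathcal G\|_p\le2\cdot2.22\cdot9\cdot2\cdot\frac Bm\,\psi(m,rp)\le80B\sqrt{\frac{\bar d_n\log(en/m)+rp}m}.$$

For the second claim, take $\alpha=2$, $r=4$, $m=\lfloor n/16\rfloor\ge n/32$ and $p=2+H+\log(1/\eta)$. Markov's inequality gives $\mathbb P(\mathcal G>e\|\mathcal G\|_p)\le e^{-p}\le\eta$. ∎

**Remark B.4.** Suppose instead that the empirical Rademacher complexity satisfies $\frac1n\mathbb E_\sigma h(\sigma1_{[n]})\le\varrho\le1$ almost surely. Jensen's and McDiarmid's inequalities replace Lemma B.2 by
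$$\|h(\sigma1_K)\|_p\le\min(k,n\varrho)+\sqrt{kp/2}.$$
Since $\sum_j\min(16^{-j},\varrho)\le C\varrho\log(e/\varrho)$, the same iteration gives, for $p\ge\max(2,H(\mathcal W))$,
$$\|\mathcal G\|_p\le CB\big(\varrho\log(e/\varrho)+\sqrt{p/n}\big).$$

### B.3 Proof of Proposition 3.4

Fix $Z$ such that every $S_\tau$ satisfies the hypothesis, which holds almost surely. Let $g_\tau\le e^I$ be the $\pi$-density of the sub-probability measure associated with $S_\tau$. Put $\bar g:=\mathbb E_\tau g_\tau$, so that $\int\bar g\,d\pi\le1$.

For the set $\mathcal W^E$, the numbers $\mathsf T_{S_\tau}(O)$ and $\bar{\mathsf T}_Z(O)$ are the integrals of $g_\tau$ and $\bar g$ over $\{F:F\cap O\ne\emptyset\}$. By Hölder's inequality,
$$\sup_O\frac{\mathsf T_{S_\tau}(O)^\alpha}{\bar{\mathsf T}_Z(O)^{\alpha-1}}\le\int_{\{\bar g>0\}}g_\tau^\alpha\,\bar g^{1-\alpha}\,d\pi.$$
The average over $\tau$ of the right-hand side is at most
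$$e^{(\alpha-1)I}\int_{\{\bar g>0\}}\bar g^{2-\alpha}\,d\pi\le e^{(\alpha-1)I},$$
by Jensen's inequality, since $0\le2-\alpha<1$. By exchangeability, the expectation of the left-hand side does not depend on $\tau$. This proves the first claim.

If $I:=I_\infty(S,\mathcal W)$ is finite, then $\mathbb P_{S,\mathcal W}\le e^I\,\mathbb P_S\otimes\mathbb P_{\mathcal W}$. The Effros $\sigma$-algebra is countably generated, so $Q_s\le e^I\mathbb P_{\mathcal W}$ for almost every $s$. The hypothesis then holds with $\pi=\mathbb P_{\mathcal W}$ for every $E$. ∎

### B.4 Proof of Corollary 3.5

For $k\ge1$, let $E_k\subset\{d_n\le k\}$ be an event determined by $(S,U)$. The annealed dimension of $\mathcal W^{E_k}$ is at most $k$, and its worst-case error is $\mathcal G1_{E_k}$.

Apply Theorem 3.3 to $\mathcal W^{E_k}$ at level $\eta e^{-k}$ and take a union bound. With probability at least $1-\eta$, simultaneously for all $k$,
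$$\mathcal G1_{E_k}\le CB\sqrt{\frac{2k+H(\mathcal W^{E_k})+\log(e/\eta)}n}.$$
The first claim follows with $E_k=\{d_n\le k\}$.

For the second, take $E_k=\{d_n\le k,\ \frac{dQ_S}{d\pi}(\mathcal W)\le e^k\}$. Proposition 3.4 gives $H(\mathcal W^{E_k})\le k$. It remains to use the smallest $k$ for which $E_k$ occurs. ∎

### B.5 Proof of Theorem 3.6

**Part 1.** This is the standard hypercube example. Let $z=(x,y)$ be uniform on $[k]\times\{\pm1\}$, and let $\ell(w,z)$ be $(1-yw_x)/2$ clipped to $[0,1]$. With $Y_x:=\sum_iy_i1_{x_i=x}$,
$$\max_{w\in\{\pm1\}^k}\big(\mathcal R(w)-\hat{\mathcal R}_S(w)\big)=\frac1{2n}\sum_{x=1}^k|Y_x|.$$
We have $\mathbb EY_x^2=n/k$ and $\mathbb EY_x^4\le n/k+3(n/k)^2\le4(n/k)^2$. Hölder's inequality gives
$$\mathbb E|Y_x|\ge\frac{(\mathbb EY_x^2)^{3/2}}{(\mathbb EY_x^4)^{1/2}}\ge\tfrac12\sqrt{n/k}.$$
The expected maximum is thus at least $\frac14\sqrt{k/n}$.

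If the algorithm outputs the whole cube, then $H=0$ and $\bar d_n\le k\log2$. If it outputs one maximizer, then $\bar d_n=0$. In that case Proposition 3.4, with $\pi$ uniform on the singletons of the cube, gives $H\le k\log2$.

**Part 2.** Put $n':=n+m$, $q:=m/n'$ and $\varepsilon:=1/n'$. Use the data distribution and loss of Section B.1, now with $D=(n')^3$.

Let $g$ be uniform on $\{0,1\}^D$, and let $R$ be an independent uniform $m$-subset of $[n']$. Let $g^R$ be obtained from $g$ by setting to zero the coordinates $z_i$ with $i\in R\cap[n]$. With probability $1-\varepsilon$, the algorithm outputs $\{g^R\}$. With probability $\varepsilon$, it outputs the subcube
$$F(S,g):=\{w\in\{0,1\}^D:w_{z_i}=g_{z_i}\text{ for all }i\le n\}.$$
Both outputs have $\rho_S$-diameter zero, so $\bar d_n=0$.

*The error.* We have $\mathbb E\hat{\mathcal R}_S(g^R)\le(1-q)/2$ and $\mathbb E\mathcal R(g^R)\ge(1-m/D)/2$. Hence
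$$\mathbb E\mathcal G\ge(1-\varepsilon)\,\frac q2\,(1-\varepsilon^2)\ge\frac q8\ge\frac m{16n}.$$

*The information.* The law of the output does not depend on the order of $S$. Therefore $\bar{\mathsf T}_Z\ge\binom{n'}m^{-1}\mathsf T_S\ge2^{-n'}\mathsf T_S$ for every $Z$.

Suppose that the entries of $Z$ are distinct. Couple $R$ with a uniform $\tau$ by setting $R=\{\tau(n+1),\dots,\tau(n')\}$. Then $g^R\in F(S_\tau,g)$, so
$$\bar{\mathsf T}_Z(O)\ge\varepsilon\,\mathbb P(g^R\in O\mid S)\ge\varepsilon\big(\mathsf T_S(O)-\varepsilon\big).$$
If $\mathsf T_S(O)\ge2\varepsilon$, this gives $\mathsf T_S(O)/\bar{\mathsf T}_Z(O)\le2n'$. Otherwise,
$$\mathsf T_S(O)\log\frac{\mathsf T_S(O)}{\bar{\mathsf T}_Z(O)}\le2\varepsilon n'\log2=\log4.$$
The supremum defining $H_{1,m}$ is thus at most $\log(2n')$ for such $Z$.

Repeated entries occur with probability at most $1/(2n')$, and the supremum is then at most $n'\log2$. Altogether, $H_{1,m}\le\log(2n')+1\le\log(4n)+1$. ∎

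### B.6 Proof of Theorem 4.1

Rescaling time multiplies every form by $T$ and preserves the hypotheses. We may therefore take $T=1$.

The norms $\mathcal E_s(u,u)+\int u^2d\nu_s$ are equivalent on the common core. So the forms have the same domain, and the comparison extends to that domain. The measures $\nu_s$ also have the same null sets. Consequently,
$$\operatorname{Cap}_s(O)\le e^a\operatorname{Cap}_{s'}(O)\quad\text{for every open }O.$$

An open set meets the closure of the path exactly when it meets the path. By right-continuity, a visit to $O$ during $[0,1]$ implies $\zeta_O\le1$. Equation (4) then gives $\mathsf T_s(O)\le e\operatorname{Cap}_s(O)$.

Conversely, if $\zeta_O\in[j,j+1)$, the process visits $O$ during $[j,j+1]$. By stationarity, such a visit has probability $\mathsf T_s(O)$. Using (4) again,
$$\operatorname{Cap}_s(O)\le\sum_{j\ge0}e^{-j}\,\mathsf T_s(O)=\frac e{e-1}\mathsf T_s(O).$$

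Combining the three inequalities, for all $s,s'$ and $O$,
$$\mathsf T_s(O)\le\frac{e^{a+2}}{e-1}\mathsf T_{s'}(O)\le e^{a+3/2}\mathsf T_{s'}(O).$$
Averaging over $s'=S_\tau$ gives $\mathsf T_S\le e^{a+3/2}\bar{\mathsf T}_Z$. Since $\mathsf T_S\le1$, we conclude that $\mathsf T_S^\alpha/\bar{\mathsf T}_Z^{\alpha-1}\le e^{(\alpha-1)(a+3/2)}$. ∎

### B.7 Proof of Proposition 4.3

**Part 1.** Theorem 4.1 gives $H\le2\beta+\log2+3/2\le2\beta+3$. We now show that the set $\mathcal W$ determines $\lambda(S)$.

Fix $s$. The drift $b_s(w)=-M_s(w+\nabla V_s(w))$ has linear growth. By Girsanov's theorem, the law of the path on $[0,T]$ is absolutely continuous with respect to that of a Brownian motion with covariance $2M_s$ and the same initial law. For $D\ge4$, Brownian paths are almost surely injective (Dvoretzky et al., 1950).

Let $L_k^{(i)}$ count the successive passages of coordinate $i$ between distinct neighbouring points of $2^{-k}\mathbb Z$. For a Brownian coordinate with variance $v$ per unit time, the passage durations are i.i.d., with mean $4^{-k}/v$ and variance $O(16^{-k})$. Chebyshev's inequality and the Borel–Cantelli lemma give $4^{-k}L_k^{(i)}\to vT$ almost surely. Thus $X$ almost surely belongs to
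$$\Gamma_{\lambda(s)}:=\big\{\text{injective continuous paths with }L_k^{(1)}/L_k^{(2)}\to\lambda(s)\big\}.$$

Two injective paths with the same range differ by a homeomorphism of $[0,T]$, which leaves the passage counts unchanged. So paths in $\Gamma_\lambda$ and $\Gamma_{\lambda'}$ have different ranges when $\lambda\ne\lambda'$.

By inner regularity, the path law is carried by a $\sigma$-compact subset of $\Gamma_{\lambda(s)}$. The image of this subset under the continuous map from paths to ranges is $\sigma$-compact, hence measurable. It follows that $Q_s$ and $Q_{s'}$ are mutually singular whenever $\lambda(s)\ne\lambda(s')$.

A probability measure dominates at most countably many mutually singular probability measures. Since $\lambda(S)$ has no atoms, $Q_S\not\ll\pi$ almost surely. Taking $\pi=\mathbb P_{\mathcal W}$ shows that both mutual informations are infinite.

**Part 2.** Let $0<\varepsilon\le1$. Starting from $X_0$, record the position of $X$ each time it reaches Euclidean distance $\varepsilon$ from the last recorded position. The recorded points form an $\varepsilon$-cover of $\mathcal W$.

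Between two records, either the martingale part or the drift part of $X$ moves by at least $\varepsilon/2$. By orthogonality of martingale increments, the expected number of records is at most
$$1+\frac{8(D+1)T}{\varepsilon^2}+\frac2\varepsilon\,\mathbb E\int_0^T|b_S(X_t)|\,dt.$$
By stationarity, $\mathbb E|b_S(X_t)|\le2(G+e^\beta\sqrt D)$.

If $\ell$ is Hölder with exponent $\gamma$, it follows that $\mathbb E|N_{Bu}|\le\Lambda u^{-2/\gamma}$ for $0<u\le1$, where $\Lambda\ge1$ does not depend on $n$. Hence $\bar d_n\le2/\gamma+\log\Lambda$. ∎
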